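# The Optimal Truthful Approximation of PROPm for Two Agents Is 2/(m−1) When All Items Are Allocated

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether proportionality up to the maximin item (PROPm) can be guaranteed when agents may misreport their additive valuations. PROPm allocations always exist, and randomized mechanisms that are truthful in expectation can guarantee PROP1, or a constant fraction of the maximin share, in every outcome. We show that PROPm behaves very differently. For two agents and $m\ge3$ items, all of which must be allocated, the best approximation of PROPm that such a mechanism can guarantee in every outcome is exactly $2/(m-1)$. A deterministic mechanism attains this ratio, so randomization does not help. The proof rests on a structural theorem about truthful lotteries, which also gives the optimal two-agent ratios for EFx, average EFx, and the mean and median variants of PROPm. For $n$ agents and $m\ge2n$ items we obtain a ratio of $\Theta(n/m)$, under an additional incentive requirement for groups of agents with identical valuations.

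## 1 Introduction

Suppose that $m$ indivisible items are to be divided among $n$ agents with additive valuations. An allocation is *proportional* if each agent receives at least $1/n$ of her value for all the items. This cannot always be achieved, so it is common to let each agent count one item that she did not receive. If she counts the best such item we obtain PROP1, which can always be satisfied [11]. If she counts the worst we obtain PROPx, which cannot [3].

Baklanov, Garimidi, Gkatzelis, and Schoepflin [6] introduced an intermediate notion, *proportionality up to the maximin item* (PROPm). Here an agent looks at the worst item of each other bundle and counts the best of these. They proved that PROPm allocations exist for up to five agents, and later for any number of agents [7]. They also observed that adding nearly worthless "dummy" items defeats several alternatives, such as counting the mean or the median item.

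These results take the valuations as given. When the agents report them, we would also like the procedure to be truthful. Deterministic truthful mechanisms offer very little fairness, even for two agents [1], but randomization changes this. Mechanisms that are *truthful in expectation* can guarantee PROP1 in every outcome [2, 8], and they can guarantee a constant fraction of the maximin share (MMS) [17]. PROPm draws on both notions, so one may hope that its existence theorem can also be made truthful, at least approximately.

In this paper we show that this fails already for two agents, and we determine exactly how much is lost. The obstacle comes from the way PROPm treats dummy items. An agent who cares only about item $a$, and does not receive it, is satisfied only if $a$ is alone in its bundle. An agent whose value is spread over many items is not satisfied with $a$ alone. When the two meet, the first must therefore receive $a$ with probability one. Each such concession costs the second agent very little, but no truthful mechanism can make all of them.

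## 2 Additional Related Work

Kobayashi and Mahara [14] strengthened the existence of PROPm allocations to a notion called PROPavg. Li, Sun, and Wang [16] study both notions for allocations on graphs.

Amanatidis et al. [1] characterized the deterministic truthful mechanisms that allocate all items to two additive agents. Their characterization starts from the question of which agent can secure a given item, and it shows that the best MMS approximation is $1/\lfloor m/2\rfloor$. It does not extend to lotteries. Indeed, Bu and Tao [8] give a two-agent mechanism that is truthful in expectation and always envy-free up to one item (EF1), which no deterministic mechanism achieves for all $m$. Babaioff, Feige, and Manaker Morag [4] studied MMS approximation by such lotteries. Ma, Tao, and Wang [17] obtained a factor of $1/6$ for every $n$, and Babaioff and Frosh [5] proved impossibility results. To our knowledge, no bound tending to zero with $m$ was known for these mechanisms under PROPm or envy-freeness up to any item (EFx) [9].

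For the purpose of incentives, a lottery is an allocation of divisible items, the model of Guo and Conitzer [12] and Cheung [10]. We borrow symmetrization over the agents from [12], and we use the standard connection between truthfulness and convexity [18, 19]. Along a line of valuations the problem has effectively two items. Our analysis of a single line is in the spirit of the two-item analysis in [10] and of the work of Hagerty and Rogerson [13] on bilateral trade. The main new step is to combine the constraints from different lines.

## 3 Our Results

For two agents, with all items allocated, we determine the best approximation that a mechanism can guarantee in every outcome while being truthful in expectation. We do so for PROPm (Theorem 9) and for several related notions discussed in [6] (Theorem 13).

| Notion | Optimal ratio | Range |
|---|---|---|
| PROPm | $2/(m-1)$ | $m\ge3$ |
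| Average EFx | $2/(m-1)$ | $m\ge3$ |
| EFx | $1/(m-2)$ | $m\ge3$ |
| Proportionality up to the median item | $6/m$ | $m\ge6$ |
| Proportionality up to the mean item | $2\max_{1\le k<m}\min\{\frac1k,\frac{k+1}m\}\sim 2/\sqrt m$ | $m\ge6$ |

Each ratio is attained by letting one agent pick a fixed number of items. The impossibility proofs use only strictly positive valuations, and they assume no symmetry, continuity, or efficiency. Allowing a sufficiently small probability of failure does not restore a given constant approximation of PROPm (Corollary 10).

All these bounds follow from Theorem 5. It states that no truthful rule lets both agents secure any single item against an open set of opposing valuations.

For $n\ge3$ agents and $m\ge2n$ items, we prove a bound of $O(n/m)$ under either of two additional assumptions (Section 7). The case $n\ge3$ without such assumptions remains open. Finally, the requirement to allocate every item is essential: if items may be discarded, two agents can be guaranteed $1/2$-PROPm (Theorem 14).

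## 4 Preliminaries

Let $M$ be a set of $m$ items and $N=\{1,\dots,n\}$ a set of agents. Agent $i$ has a value $v_{ij}\ge0$ for item $j$, and $v_i(S)=\sum_{j\in S}v_{ij}$. Valuations are normalized so that $v_i(M)=1$. We identify them with vectors, and write $e_a$ for the unit vector of item $a$.

An *allocation* $X=(X_1,\dots,X_n)$ is a partition of $M$. Let $m_i(S)=\min_{j\in S}v_{ij}$, with $m_i(\emptyset)=0$, and let $d_i(X)=\max_{k\ne i}m_i(X_k)$. For $\alpha\in(0,1]$, the allocation is *$\alpha$-PROPm* if
$$v_i(X_i)+d_i(X)\ge\alpha/n\qquad\text{for every } i\in N.$$
The case $\alpha=1$ is PROPm. For two agents it coincides with PROPx.

A *mechanism* maps reported valuations to a distribution over allocations. It is *truthful in expectation* (TIE) if no agent can increase her expected value by misreporting, whatever the others report. It is $\alpha$-PROPm if every allocation in its support is $\alpha$-PROPm for the reported valuations.

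Let $V=\mathbb R^m_{>0}$, where each vector stands for the valuation obtained by normalizing it. A *truthful rule* is a function $x:V\times V\to[0,1]^m$ that is unchanged when either argument is rescaled and satisfies
$$v\cdot x(v,w)\ge v\cdot x(v',w),\qquad w\cdot x(v,w)\le w\cdot x(v,w')\tag{1}$$
for all $v,v',w,w'\in V$. Every two-agent TIE mechanism defines a truthful rule, where $x_j(v,w)$ is the probability that agent 1 receives item $j$. The second inequality holds because agent 2 receives $j$ with the remaining probability.

For an item $a$ and $\epsilon>0$, let
$$A_a^\epsilon=\Big\{v\in V: v_a>(1-\epsilon)\sum_j v_j\Big\}.$$
A rule *concedes on* a set $\Omega\subseteq V$ if there is an $\epsilon>0$ such that
$$x_a(v,w)=1\quad\text{and}\quad x_a(w,v)=0\qquad\text{for all } a\in M,\ v\in A_a^\epsilon,\ w\in\Omega .$$
That is, either agent obtains $a$ for certain when nearly all her value is on $a$ and her opponent's valuation lies in $\Omega$.

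## 5 Initial Observations

We begin with the mechanism that will turn out to be optimal. In *pick-$k$*, agent 1 receives her $k$ most valuable items and agent 2 receives the rest. This mechanism is clearly truthful.

**Observation 1.** *For $m\ge3$, pick-1 guarantees $v_i(X_i)+\frac12 d_i(X)\ge\frac1{m-1}$ to both agents. In particular, it is $\frac2{m-1}$-PROPm.*

*Proof.* Let $p$ and $z$ be agent 1's largest and smallest item values. Then $1\le(m-1)p+z\le(m-1)(p+z/2)$. For agent 2, the left-hand side of the claim equals $1-v_2(X_1)/2\ge1/2$. ∎

Next we show how fairness forces concessions. To cover several notions at once, let $c(v,S)$ be any function that is continuous in the normalized valuation $v$, with $c(v,\emptyset)=0$. Call a two-agent allocation *$(\alpha,c)$-fair* if
$$v_i(X_i)+c(v_i,M\setminus X_i)\ge\alpha/2\qquad\text{for } i=1,2.$$
When $c$ is the minimum item value, this is $\alpha$-PROPm.

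**Lemma 2.** *Suppose that some normalized valuation $w^*$ satisfies*
$$\min\big\{c(e_a,S),\ w^*(S)+c(w^*,M\setminus S)\big\}<\alpha/2\qquad\text{whenever } a\in S\subseteq M.$$
*Then there are $\epsilon>0$ and a nonempty open set $\Omega\subseteq V$ with the following property. For every item $a$, if one agent's valuation is in $A_a^\epsilon$ and the other's is in $\Omega$, every $(\alpha,c)$-fair allocation gives $a$ to the former agent.*

*Proof.* Let the valuations be $e_a$ and $w^*$, and suppose that the agent with $w^*$ receives $S\ni a$. The two terms in the minimum are the left-hand sides of the two fairness conditions, so one condition fails strictly. There are finitely many pairs $(a,S)$. By continuity, all these failures persist for valuations sufficiently close to $e_a$ and $w^*$. Take $\epsilon$ small, and let $\Omega$ consist of the positive vectors whose normalization is sufficiently close to $w^*$. ∎

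We now turn to truthfulness. Fix a truthful rule $x$, and define the *trade* and the *gain* of $v$ against $w$ by
$$y(v,w)=x(v,w)-x(w,v),\qquad G(v,w)=v\cdot y(v,w).$$
Then $y(v,w)=-y(w,v)\in[-1,1]^m$, and $G$ is unchanged when its second argument is rescaled.

**Observation 3.** *For every $w\in V$, the function $G(\cdot,w)$ is convex, positively homogeneous, nonnegative, and zero at $w$. The vector $y(v,w)$ is a subgradient of it at $v$.*

*Proof.* The two inequalities in (1) give
$$G(v,w)=\max_{v'\in V}\ v\cdot y(v',w),\tag{2}$$
with the maximum attained at $v'=v$. Together with $y(w,w)=0$, this implies all the claims. ∎

We say that $G$ *vanishes on* a set $U$ if $G(v,w)=0$ for all $v,w\in U$. The next lemma relates trades between distant points of a line to trades between nearby ones.

**Lemma 4.** *Let $v_t=z+th$, for $t\in I$, be the intersection of a line with $V$, and put $q(s,t)=h\cdot y(v_s,v_t)$. Let $J\subseteq I$ be an open interval, and write $v_J=\{v_t:t\in J\}$.*

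*(a) The function $q$ is nondecreasing in its first argument and nonincreasing in its second. If $t<s$ and $q(s,t)=0$, then $G$ vanishes on the segment from $v_t$ to $v_s$.*

*(b) If $T\in I$ lies to the right of $J$ and $q(T,\cdot)$ is constant on $J$, then $G$ vanishes on $v_J$.*

*(c) If $G$ vanishes on $v_J$, then $G(v_T,\cdot)$ is constant on $v_J$ for every $T\in I$.*

*Proof.* By Observation 3, $q(s,t)$ is a subgradient at $s$ of the convex function $s\mapsto G(v_s,v_t)$. It is therefore nondecreasing in $s$. Since $q(s,t)=-q(t,s)$, it is nonincreasing in $t$, and it is nonnegative for $t\le s$. Integrating subgradients gives, for $t<s$,
$$G(v_s,v_t)=\int_t^s q(r,t)\,dr,\qquad G(v_t,v_s)=\int_t^s q(s,r)\,dr.\tag{3}$$
If $q(s,t)=0$, monotonicity makes $q$ zero on $[t,s]^2$, and (3) proves (a).

The two gains in (3) add up to $(v_s-v_t)\cdot y(v_s,v_t)$. Hence
$$(s-t)\,q(s,t)=\int_t^s\big(q(s,r)+q(r,t)\big)\,dr.\tag{4}$$
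Fix $t<s$ in $J$, and let $D(r)=q(r,t)-q(r,s)\ge0$. For $T>s$, subtracting (4) for the pair $(T,s)$ from (4) for the pair $(T,t)$ gives
$$(T-s)D(T)+\int_t^s\big(q(T,t)-q(T,r)\big)\,dr\;=\;G(v_s,v_t)+\int_s^T D(r)\,dr.\tag{5}$$
All four terms are nonnegative.

Under the hypothesis of (b), the left side of (5) is zero, so $G(v_s,v_t)=0$. By (3) and monotonicity, $q(r,t)=0$ for $t\le r<s$. As $J$ is open, this covers every pair $t<r$ in $J$, and (b) follows from (a).

Under the hypothesis of (c), equations (3) and (4) show that $q=0$ on $J^2$. Let $F(T)=\int_s^T D(r)\,dr$. By (5), $(T-s)D(T)\le F(T)$ for every $T>s$ in $I$. The function $F(T)/(T-s)$ is thus locally Lipschitz with a nonpositive derivative almost everywhere, so it is nonincreasing. It is also nonnegative, and it is zero just to the right of $s$. Hence $F$ is identically zero, and (3) gives
$$G(v_T,v_t)-G(v_T,v_s)=G(v_s,v_t)+F(T)=0\qquad\text{for } T>s.$$
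For $t\le T\le s$ both gains are zero. For $T<t$, apply the same argument with the direction of the line reversed. ∎

## 6 Truthful PROPm Mechanisms for 2-Agent Instances

In this section we prove the structural theorem and deduce the optimal ratio. We first show that valuations that concede every item do not trade with their neighbors. We then show that this absence of trade spreads to all of $V$, which rules out the concessions themselves.

**Theorem 5.** *No truthful rule concedes on a nonempty open subset of $V$.*

*Proof.* Suppose that $x$ concedes on a nonempty open set $\Omega$ with parameter $\epsilon$, and write $A_a=A_a^\epsilon$. Then every $w\in\Omega$ satisfies
$$y_a(v,w)=1\qquad\text{for all } a\in M \text{ and } v\in A_a.\tag{6}$$

Call $w_0\in V$ *quiet* if $G$ vanishes on a neighborhood of $w_0$. To show that $w_0$ is quiet, it suffices to find $\rho>0$ such that, for all $w$ near $w_0$, the function $G(\cdot,w)$ is zero on the ball of radius $\rho$ around $w$. We proceed through three lemmas.

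**Lemma 6.** *Let $O\subseteq V$ be an open set whose points satisfy (6). Then every point of $O$ is quiet. Moreover, if $w\in O$ and $w'\in V$ is obtained by lowering one coordinate of $w$, then $G(w',w)=0$.*

*Proof.* Fix $w\in O$ and an item $a$, and choose $\rho>0$ with $w+\rho e_a\in O$. Consider the line $v_t=w+te_a$, and take $T>\rho$ large enough that $v_T\in A_a$. By (6), $q(T,\rho)=1$. The function $q(T,\cdot)$ is nonincreasing and at most 1, so it equals 1 on $(-w_a,\rho)$. Lemma 4(b) gives
$$G(w+te_a,w)=0\qquad\text{for } -w_a<t<\rho,$$
which proves the second claim.

For all $w$ near a given point of $O$, a single $\rho<\min_a w_a$ works for every item. Since $G(\cdot,w)$ is convex and nonnegative, it is then zero on the open $\ell_1$-ball of radius $\rho$ around $w$. ∎

**Lemma 7.** *For every $v\in V$, the function $G(v,\cdot)$ is constant in a neighborhood of each quiet point.*

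*Proof.* Let $U$ be an open ball around the quiet point on which $G$ vanishes, and let $B$ be the concentric ball of half the radius. Choose $\delta\in(0,1)$ so that $(w+tv)/(1+t)\in U$ whenever $w\in B$ and $|t|\le\delta$. This point is collinear with $w$ and $v$. Lemma 4(c) and invariance under rescaling give
$$G(v,w+tv)=G(v,w).$$
The convex function $t\mapsto G(w+tv,v)$ therefore has the constant subgradient
$$v\cdot y(w+tv,v)=-G(v,w+tv)=-G(v,w)=v\cdot y(w,v).$$
It follows that
$$G(w+tv,v)=(w+tv)\cdot y(w,v)\qquad\text{for } w\in B,\ |t|\le\delta.\tag{7}$$

Now take $w,w'\in B$, and write $p=y(w,v)$ and $p'=y(w',v)$. Applying (7) to $w'$ and using (2), we get $(w'\pm\delta v)\cdot(p'-p)\ge0$. Equation (2) also gives $w\cdot(p'-p)\le0$. Hence
$$\delta\,|G(v,w')-G(v,w)|=\delta\,|v\cdot(p'-p)|\le w'\cdot(p'-p)\le(w'-w)\cdot(p'-p).$$
Divide the segment from $w$ to $w'$ into $\ell$ equal parts, and add this inequality over the parts. The right-hand sides telescope, so
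$$\delta\,|G(v,w')-G(v,w)|\le\tfrac1\ell\,(w'-w)\cdot(p'-p).$$
Letting $\ell\to\infty$ shows that $G(v,w')=G(v,w)$. ∎

Fix an open ball $U\subseteq\Omega$ of radius $\rho$. By Lemmas 6 and 7, the function
$$\Phi(v)=G(v,u)$$
does not depend on the choice of $u\in U$. Let $K$ be the interior of $\{v\in V:\Phi(v)=0\}$. By Observation 3, $K$ is a convex cone. It contains $U$, because $\Phi(u)=G(u,u)=0$ for every $u\in U$.

**Lemma 8.** *Every point of $K$ is quiet.*

*Proof.* For $v\in K$ and $u\in U$, the vector $y(v,u)$ is a subgradient of $\Phi$ at a point near which $\Phi$ is zero. Thus $y(v,u)=0$, and by Lemma 4(a), $G$ vanishes on the segment from $u$ to $v$.

Fix $w_0\in K$. There is an $\eta\in(0,1)$ such that $w+\eta(w-u)\in K$ for all $w$ near $w_0$ and all $u\in U$. The segment from $u$ to this point contains both $w$ and $w-\eta(w-u)$. Consequently,
$$G\big(w\pm\eta(w-u),\,w\big)=0\qquad\text{for all } u\in U.$$
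Take the plus sign with $u$ and the minus sign with another point $u'\in U$. By convexity, $G(\cdot,w)$ is zero at the midpoint $w+\frac\eta2(u'-u)$. These midpoints fill the open ball of radius $\eta\rho$ around $w$. ∎

We can now finish the proof. Since $K$ is connected and contains $U$, Lemmas 7 and 8 give
$$G(\cdot,w)=\Phi\qquad\text{for every } w\in K.\tag{8}$$

Fix $u\in U$. At every point $v$ of the open set $A_a$, the function $\Phi$ has the subgradient $y(v,u)$, whose coordinate $a$ equals 1. So $\Phi$ has slope 1 in direction $e_a$ throughout $A_a$, and *every* subgradient of $\Phi$ there has coordinate $a$ equal to 1. By (8), this applies to $y(v,w)$ for each $w\in K$. Thus all points of $K$ satisfy (6).

Apply Lemma 6 with $O=K$. If $w\in K$ and $w'$ is obtained by multiplying one coordinate of $w$ by some $\lambda\in(0,1)$, then $\Phi(w')=G(w',w)=0$. This multiplication is a homeomorphism of $V$, so it maps the open set $K$ into the interior of $\{\Phi=0\}$, which is $K$. Lowering the coordinates one at a time, we see that $K$ contains every positive vector that lies coordinatewise below one of its points.

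Since $K$ is a nonempty cone, it follows that $K=V$. Then $\Phi$ is identically zero, so $y(v,u)=0$ for all $v\in V$. This contradicts (6). ∎

**Theorem 9.** *For two agents, $m\ge3$ items, and $\alpha\in(0,1]$, there is a TIE $\alpha$-PROPm mechanism that allocates all items if and only if $\alpha\le2/(m-1)$. The impossibility holds even if all values are strictly positive.*

*Proof.* Observation 1 gives the mechanism. For the converse, let $\alpha>2/(m-1)$. We apply Lemma 2 with $c$ equal to the minimum item value and with the valuation
$$w^*=\tfrac1{m-1}(1,\dots,1,0),$$
which has a single dummy item. If $a\in S$ and $|S|\ge2$, then $c(e_a,S)=0$. If $S=\{a\}$, then $w^*(S)+c(w^*,M\setminus S)=1/(m-1)<\alpha/2$, whether or not $a$ is the dummy. The rule of a TIE $\alpha$-PROPm mechanism would therefore concede on a nonempty open set, contradicting Theorem 5. ∎

In particular, exact PROPm is impossible with four items. The obstruction also persists if the mechanism may fail with small probability.

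**Corollary 10.** *For every $\alpha\in(0,1]$ there is a $\delta>0$ such that the following holds for all $m>1+2/\alpha$. Every two-agent TIE mechanism that allocates all items has a profile at which it violates $\alpha$-PROPm with probability at least $\delta$.*

*Proof.* Let $k$ be the least integer greater than $1+2/\alpha$. Let $\epsilon$ and $\Omega$ be as in the proof of Theorem 9 for $k$ items. Let $R_\delta$ be the set of truthful rules on $k$ items with $x_a(v,w)\ge1-\delta$ and $x_a(w,v)\le\delta$ for all $a$, all $v\in A_a^\epsilon$, and all $w\in\Omega$. These sets are nested and compact in the product topology. By Theorem 5 their intersection over $\delta>0$ is empty, so some $R_\delta$ is empty.

Given a mechanism on $m\ge k$ items, consider valuations that are positive exactly on the first $k$ items. Deleting the other items from an $\alpha$-PROPm allocation leaves it $\alpha$-PROPm. If the mechanism always failed with probability less than $\delta$, its marginal probabilities on the first $k$ items would define a member of $R_\delta$. ∎

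## 7 Truthful PROPm Mechanisms for n-Agent Instances

With more agents, an item that agent 1 does not receive need not go to agent 2, so (1) no longer follows from TIE. In this section we give two assumptions under which Theorem 5 still applies.

A *split* is a partition of $N$ into two nonempty groups. Consider the profiles in which the members of each group share a valuation. A mechanism is *truthful for the split* if, at these profiles, neither group can increase its expected total value by a common misreport. For $n=2$ this is TIE.

The PROP1 mechanism of [2, 8], which gives each item to each agent with probability $1/n$, is truthful for every split. So is any mechanism that gives equal marginal probabilities to agents with equal reports and lets no coalition strictly increase the expected values of all its members.

**Theorem 11.** *Let $n\ge3$ and $m\ge2n$, and suppose that all items must be allocated. Every $\alpha$-PROPm mechanism that is truthful for some split has $\alpha\le2n/m$. Conversely, there is a deterministic $(n/m)$-PROPm mechanism that is TIE and truthful for a split.*

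*Proof.* Suppose that $\alpha>2n/m$. Let $x_j(v,w)$ be the probability that the first group receives item $j$ when the groups report $v$ and $w$. This is a truthful rule. Let $\epsilon=\alpha/n$, and let $\Omega$ consist of the positive valuations whose normalized item values are all below $\alpha/(2n)$. This set is open and contains the uniform valuation.

Let one group report $v\in A_a^\epsilon$ and the other $w\in\Omega$, both normalized. Suppose that an agent $k$ of the latter group receives $a$. If $X_k=\{a\}$, then $w(X_k)+d_k(X)<\alpha/n$. Otherwise, every nonempty bundle contains an item other than $a$, so each agent $i$ of the former group has
$$v(X_i)+d_i(X)\le1-v_a<\alpha/n.$$
Both cases violate $\alpha$-PROPm. Hence $x$ concedes on $\Omega$, contradicting Theorem 5.

For the converse, let agents $1,\dots,n-1$ pick one item each in this order, and give the rest to agent $n$. This is TIE. It is also truthful for the split that separates agent $n$ from the others: her report is ignored, and the others, if they share a valuation, receive their best $n-1$ items. Each agent's favorite item is worth at least $1/m$ to her. Either she receives an item at least as good, or that item is another agent's entire bundle. Thus $v_i(X_i)+d_i(X)\ge1/m$. ∎

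The second assumption concerns the preprocessing step of [6, Lemma 2], in which an agent who values an item above $1/n$ receives that item alone and leaves. A very special case of this step already limits a truthful mechanism.

**Corollary 12.** *Let $n\ge3$ and $m\ge2n$. Consider a TIE $\alpha$-PROPm mechanism that allocates all items. Suppose that, whenever each of the agents $3,\dots,n$ values only one item and nobody else values it, each of them receives exactly her item. Then $\alpha\le n/(m-n+1)$.*

*Proof.* Fix such reports for agents $3,\dots,n$, and let agents 1 and 2 value only the other $m-n+2$ items. On these items we obtain a two-agent TIE mechanism that allocates everything and is $(2\alpha/n)$-PROPm. Theorem 9 gives $2\alpha/n\le2/(m-n+1)$. ∎

## 8 Extensions and Average EFx

We return to two agents and consider other notions from [6]. The $\alpha$-approximation of *average EFx* is $(\alpha,c)$-fairness with $c$ equal to half the minimum item value. Taking $c$ to be the median or the mean item value gives *proportionality up to the median item* or *up to the mean item*. For a bundle of even size, the median is the average of the two middle values. An allocation is *$\alpha$-EFx* if $v_i(X_i)\ge\alpha\,v_i(X_k\setminus\{j\})$ for all $i\ne k$ and $j\in X_k$.

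For two agents, each of these notions can be met exactly if incentives are ignored. The minimax variant of [6] coincides with PROP1 here, so it can even be met by a TIE mechanism. The others admit no constant approximation.

**Theorem 13.** *For two agents, the optimal ratio of a TIE mechanism that allocates all $m$ items is:*

*(a) $2/(m-1)$ for average EFx and $1/(m-2)$ for EFx, if $m\ge3$;*

*(b) $6/m$ for proportionality up to the median item, if $m\ge6$;*

*(c) $2\beta_m$ for proportionality up to the mean item, if $m\ge6$, where $\beta_m=\max_{1\le k<m}\min\{1/k,(k+1)/m\}$.*

*Proof.* (a) An $\alpha$-approximation of average EFx is $\alpha$-PROPm, so the first claim follows from Theorem 9 and Observation 1.

In an $\alpha$-EFx allocation, $v_i(X_i)\ge\alpha(1-v_i(X_i)-d_i(X))$, and hence $v_i(X_i)+d_i(X)\ge\alpha/(1+\alpha)$. Theorem 9 requires $\alpha/(1+\alpha)\le1/(m-1)$, that is, $\alpha\le1/(m-2)$. Pick-1 attains this, because agent 1's best item is worth at least $1/(m-2)$ of any $m-2$ items.

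(b) Let $w^*$ be uniform, and let $a\in S$. If $|S|\ge3$, then $c(e_a,S)=0$. If $|S|\le2$, then $w^*(S)+c(w^*,M\setminus S)\le3/m$. Lemma 2 and Theorem 5 exclude every $\alpha>6/m$.

Under pick-2, agent 2's value plus the median of the other bundle is $1-v_2(X_1)/2\ge1/2\ge3/m$. For agent 1, let $\sigma=v_1(X_1)$ and let $\mu$ be her median value in $X_2$. Every item of $X_2$ is worth at most $\sigma/2$ to her, and at least half of them are worth at most $\mu$. Therefore
$$1\le\sigma+\frac{m-2}2\Big(\frac\sigma2+\mu\Big)=\frac m3(\sigma+\mu)-\Big(\frac m6-1\Big)\Big(\frac\sigma2-\mu\Big)\le\frac m3(\sigma+\mu).$$

(c) Let $w^*$ be uniform, and let $a\in S$. For $|S|=k<m$, the two terms in Lemma 2 are $1/k$ and $(k+1)/m$. For $S=M$, the first is $1/m\le\beta_m$. So every $\alpha>2\beta_m$ is excluded.

Now use pick-$k$ for a value of $k$ attaining $\beta_m$. Agent 1 has $\sigma=v_1(X_1)\ge k/m$, so $\sigma+\frac{1-\sigma}{m-k}\ge\frac{k+1}m$. For agent 2, we have $1-v_2(X_1)+v_2(X_1)/k\ge1/k$. ∎

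Finally, we show that Theorem 9 depends on allocating every item. In the next statement, shares are still measured against all of $M$.

**Theorem 14.** *For two agents and $m\ge3$, if items may be discarded, there is a TIE $\frac12$-PROPm mechanism.*

*Proof.* We use the following result of Kyropoulou, Suksompong, and Voudouris [15] (see also [8, Proposition 3.2]). For any two additive valuations, any set $R$ of items can be divided into two parts so that both assignments of the parts are EF1. Each agent's values for the parts then differ by at most her largest item value in $R$. If no item of $R$ is worth more than half of $R$ to her, each part is worth at least a quarter of $R$.

Call an item *major* for an agent if she values it above $1/2$. By *half of $R$* we mean a lottery that gives each item of $R$ with probability $1/2$. Each agent receives her best option from the following menu, with ties broken against single items.

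- If her opponent has no major item, she may take any single item or half of $M$.
- If agent 2 has a major item $b$, agent 1 may take $\{b\}$ or $M\setminus\{b\}$.
- If agent 1 has a major item $a$, agent 2 may take any single item other than $a$, or half of $M\setminus\{a\}$.

Each menu depends only on the opponent's report, so the mechanism is TIE. It remains to check that the choices are compatible and that $v_i(X_i)+d_i(X)\ge1/4$.

If neither agent has a major item, both choose half of $M$. We divide $M$ as above and assign the parts uniformly at random, which gives each agent at least $1/4$.

If agent 2 has a major item $b$ that is not major for agent 1, the choices are $X_1=M\setminus\{b\}$ and $X_2=\{b\}$. This allocation is PROPm.

Otherwise, agent 1 has a major item $a$, and agent 2 has either no major item or the same one. Agent 1 then chooses $\{a\}$, so $d_2(X)=v_{2a}$. If agent 2 chooses a single item, it is worth more than $(1-v_{2a})/2$ to her. If she chooses half of $M\setminus\{a\}$, no item of this set is worth more than half of it to her. We divide the set as above and give her a random part, worth at least $(1-v_{2a})/4$. In both cases $v_2(X_2)+d_2(X)\ge1/4$, and the remaining items are discarded. ∎

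## 9 Conclusion

For two agents who must share all the items, truthfulness separates PROPm sharply from PROP1 and MMS. Lotteries give exact PROP1 and a constant fraction of MMS, but for PROPm they do no better than letting one agent pick one item. Replacing the minimum by the median or the mean improves the ratio, but it still tends to zero.

The main remaining question is whether TIE alone forces a vanishing ratio for each fixed $n\ge3$. Theorem 14 shows why simply adding agents with fixed reports does not settle this, since those agents can absorb the items that the first two discard. It would also be interesting to find the optimal ratio when discarding is allowed, and the best failure probability in Corollary 10.

## References

[1] G. Amanatidis, G. Birmpas, G. Christodoulou, and E. Markakis. Truthful allocation mechanisms without payments: Characterization and implications on fairness. *EC*, 2017.

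[2] H. Aziz, R. Freeman, N. Shah, and R. Vaish. Best of both worlds: Ex ante and ex post fairness in resource allocation. *Operations Research*, 2024.

[3] H. Aziz, H. Moulin, and F. Sandomirskiy. A polynomial-time algorithm for computing a Pareto optimal and almost proportional allocation. *Operations Research Letters*, 2020.

[4] M. Babaioff, U. Feige, and N. Manaker Morag. Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211, 2026.

[5] M. Babaioff and G. Frosh. On the limitations of truthful maximin share approximation. arXiv:2611.41740, 2026.

[6] A. Baklanov, P. Garimidi, V. Gkatzelis, and D. Schoepflin. Achieving proportionality up to the maximin item with indivisible goods. *AAAI*, 2021. arXiv:2009.09508.

[7] A. Baklanov, P. Garimidi, V. Gkatzelis, and D. Schoepflin. PROPm allocations of indivisible goods to multiple agents. *IJCAI*, 2021.

[8] X. Bu and B. Tao. Truthful and almost envy-free mechanism of allocating indivisible goods: The power of randomness. arXiv:2407.13634, 2024.

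[9] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 2019.

[10] Y. K. Cheung. Better strategyproof mechanisms without payments or prior: An analytic approach. arXiv:1604.05243, 2016.

[11] V. Conitzer, R. Freeman, and N. Shah. Fair public decision making. *EC*, 2017.

[12] M. Guo and V. Conitzer. Strategy-proof allocation of multiple items between two agents without payments or priors. *AAMAS*, 2010.

[13] K. M. Hagerty and W. P. Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 1987.

[14] Y. Kobayashi and R. Mahara. Proportional allocation of indivisible goods up to the least valued good on average. *ISAAC*, 2022. arXiv:2205.00236.

[15] M. Kyropoulou, W. Suksompong, and A. A. Voudouris. Almost envy-freeness in group resource allocation. *Theoretical Computer Science*, 2020.

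[16] B. Li, A. Sun, and R. Wang. Settling PROPm and PROPavg in graphical resource allocation. arXiv:2610.10336, 2026.

[17] M. Ma, B. Tao, and F. Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670, 2026.

[18] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[19] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.
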